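# Optimal Residual Error Bounds and Convergence of PINNs for the Planar Infinity Laplace Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when minimizing the residual of the infinity Laplace equation over smooth functions recovers the viscosity solution. In the plane, for every $q>2$, we prove that the uniform distance between a $C^2$ function and any infinity harmonic function is at most their distance on the boundary plus a multiple of the cube root of the $L^q$ residual. We also prove that smooth functions can make this bound arbitrarily small when $q<\infty$. Consequently, Physics-Informed Neural Networks (PINNs) that minimize the corresponding loss converge at an algebraic rate, as do their gradients in the interior. No regularity of the solution and no a priori bound on the networks is assumed. The range $2<q<\infty$ is exact, and no finite exponent works in three or more dimensions.

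**Keywords:** Infinity Laplacian; $p$-Laplacian; Physics-informed neural networks; A posteriori error estimates; Large-$p$ limit

## 1. Introduction

The infinity Laplace equation describes optimal Lipschitz extensions and is the limit of the $p$-Laplace equation as $p\to\infty$ [3, 4]. Its solutions are understood in the viscosity sense and generally fail to be $C^2$. PINNs [2], however, evaluate the operator classically on smooth functions and minimize an average of the residual. It is not clear that this procedure can identify the viscosity solution.

Au Yeung, Cheung, Potgieter, Ruuth and See [1] obtained accurate PINN approximations of planar infinity harmonic functions, including Aronsson's example $|x_1|^{4/3}-|x_2|^{4/3}$. Their Theorem 4.2 gives convergence provided that the networks are uniformly Lipschitz and that the residuals and boundary errors tend to zero uniformly. As they point out, training does not enforce these conditions. Two questions remain. Does a small *integral* norm of the residual force a small error? Can smooth functions make that norm small when the solution is not smooth?

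For finite $p$, residual error estimates follow from monotonicity [1, 6]. For first-order equations, residual minimization can select the wrong function [7]. For the infinity Laplacian, stability is known under uniform perturbations of the right-hand side [8]. The usual tool for integral norms, the classical Aleksandrov–Bakelman–Pucci estimate, fails for the normalized operator [9]. On the second question, the estimates of Koch, Zhang and Zhou [10] give planar approximations whose residuals vanish locally in $L^2$. We will see that every Lipschitz function has such approximations, so a stronger norm is needed.

We answer both questions. Our first main result (Theorem 3.1) is the planar estimate
$$
\max_{\overline\Omega}|u-h|\le \max_{\partial\Omega}|u-h|+C\,\|\Delta_\infty u\|_{L^q(\Omega)}^{1/3},\qquad q>2,
$$
for every $C^2$ function $u$ and every infinity harmonic function $h$. The constant depends only on $q$ and the diameter of $\Omega$. The proof also gives an interior $C^{1,\gamma}$ estimate in terms of the $L^q$ residual. Our second main result (Proposition 4.1) constructs smooth approximations whose residuals vanish in $L^q$ for any finite $q$. Together they give convergence of PINNs with a rate (Theorem 5.1).

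Theorem 5.2 shows that the restrictions on $q$ and on the dimension are necessary. The mean squared loss can tend to zero along networks that converge to *any* Lipschitz extension of the boundary data. At the other extreme, no sequence of networks satisfies the hypotheses of [1, Theorem 4.2] for Aronsson's example.

Several tools come from earlier work. Divergence forms of the planar infinity Laplacian were studied by D'Onofrio et al. [13], and the vector field we use appears, on the unit circle, in Rivière and Serfaty [14]. Our comparison argument builds on the finite difference idea of Armstrong and Smart [15] and the patching of Crandall, Gunnarsson and Wang [16]. We also use Simon's blow-up method [17], comparison with an osculating solution as in Finn and Osserman [18], and an iteration in the style of Nash [24].

Section 2 fixes the problem and lists the results we quote. Section 3 proves the error bound, and Section 4 constructs the approximations. Section 5 treats PINNs, and Section 6 concludes.

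## 2. Model problem and loss formulation

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain and let $g$ be Lipschitz. We write $u^*$ for the viscosity solution of
$$
\Delta_\infty u:=(\nabla u)^TD^2u\,\nabla u=0\quad\text{in }\Omega,\qquad u=g\quad\text{on }\partial\Omega .
$$
For $u\in C^2(\overline\Omega)$, define the loss
$$
\mathcal L_q(u)=\|u-g\|_{L^\infty(\partial\Omega)}+\|\Delta_\infty u\|_{L^q(\Omega)}^{1/3}.
$$
Except in Theorem 5.2(3), we take $d=2$. We write $\hat z=z/|z|$ and $z^\perp=(-z_2,z_1)$, and $[\,\cdot\,]_{\gamma,B}$ denotes the Hölder seminorm on $B$. Let $\mathcal N_N$ be the set of $\tanh$ networks with two hidden layers of width at most $N$.

We use the following known results.

**(K1)** [3, 4, 5] On any bounded open set, infinity subharmonic and superharmonic functions satisfy the comparison principle. Lipschitz boundary data have a unique infinity harmonic extension, with the same Lipschitz constant. It is the uniform limit of the $p$-harmonic extensions, and it satisfies the strong maximum principle.

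**(K2)** [11] There are absolute constants $\alpha_0\in(0,\frac13]$ and $C$ such that planar infinity harmonic functions satisfy $[\nabla h]_{\alpha_0,B_{\rho/2}}\le C\rho^{-1-\alpha_0}\operatorname{osc}_{B_\rho}h$.

**(K3)** [21] A nonconstant $p$-harmonic function in a planar domain belongs to $C^1\cap W^{2,2}_{\rm loc}$. Its critical points are isolated, and it is real analytic away from them.

**(K4)** [22] A nonconstant continuous planar map $Z\in W^{1,2}_{\rm loc}$ with $|DZ|^2\le K\det DZ$ has discrete fibers and positive local index at every point.

**(K5)** [23, Theorem 5.1] For a fixed square $Q$, any $\varphi\in C^3(Q)$ and all large $N$, some network in $\mathcal N_N$ is within $C\|\varphi\|_{C^3(Q)}N^{-1/3}$ of $\varphi$ in $C^2(Q)$. In every dimension, such networks approximate smooth functions in $C^2$ on compact sets.

## 3. Error estimates in the plane

Fix $q\in(2,\infty]$ and put $\alpha=\frac13(1-\frac2q)$ and $\gamma=\alpha\alpha_0/3$. Constants in this section depend only on $q$. We measure the residual by
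$$
R(u;U)=\sup_{B_\rho(x)\subset U}\Big(\rho^{-1-3\alpha}\int_{B_\rho(x)}|\Delta_\infty u|\Big)^{1/3}\le\big(\pi\|\Delta_\infty u\|_{L^q(U)}\big)^{1/3}. \tag{3.1}
$$
The rescaling $u\mapsto u(x+\rho\,\cdot)/(A\rho)$ multiplies $R$ by $\rho^\alpha/A$.

### 3.1. Comparison at a fixed scale

On a half-plane $\{\zeta\cdot e>0\}$, let $\theta(\zeta)$ be a smooth branch of the argument and set $\Phi(\zeta)=\zeta-\theta(\zeta)\zeta^\perp$. The symmetric part of $D\Phi(\zeta)$ is $\hat\zeta\otimes\hat\zeta$. Therefore
$$
\operatorname{div}\Phi(\nabla u)=\frac{\Delta_\infty u}{|\nabla u|^2} \tag{3.2}
$$
wherever $\nabla u$ lies in the half-plane. If $\zeta$ and $\zeta+\nu$ lie in the half-plane and have length at most $2$, then
$$
\big(\Phi(\zeta+\nu)-\Phi(\zeta)\big)\cdot\nu=\int_0^1\frac{(\zeta\cdot\nu+t|\nu|^2)^2}{|\zeta+t\nu|^2}\,dt\ge c\big((\zeta\cdot\nu)^2+|\nu|^4\big). \tag{3.3}
$$

**Lemma 3.1 (Comparison with tilted cones).** *Let $v\in C(\overline B_1)$ with $v(0)=0$, let $\xi\in\mathbb R^2$, and suppose that $v(z)+\xi\cdot z\le S$ on $\partial B_1$.*

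1. *If $v$ is infinity subharmonic and $S>2|\xi|$, then $v(z)+\xi\cdot z\le S|z|+4|\xi|^2/S$ in $B_1$.*
2. *Suppose instead that $v\in C^2(\overline B_1)$ and $|\nabla v-e|\le\frac18$ for a unit vector $e$. If $0<\eta\le\frac18$, $|\xi|\le\eta$ and $\int_{B_1}|\Delta_\infty v|\le\eta^3$, then $S\ge\frac34$ and $v(z)+\xi\cdot z\le S|z|+C\eta^2$ in $B_1$.*

*Proof.* In part 2, taking $z=e$ gives $S\ge\frac34>2|\xi|$. In both cases define
$$
\psi(\rho)=S\rho+\frac{4|\xi|^2}{S}(\rho-\rho\log\rho),\qquad \phi(z)=\psi(|z|)-\xi\cdot z .
$$
On $(0,1]$, the function $\psi$ is concave, $\psi'\ge S$, and $0\le\psi-S\rho\le4|\xi|^2/S$. For $z\ne0$,
$$
\Delta_\infty\phi=\psi''(\psi'-\xi\cdot\hat z)^2+\frac{\psi'}{|z|}(\xi\cdot\hat z^\perp)^2\le\frac{|\xi|^2\psi'}{|z|}\Big(1-\frac{\psi'}S\Big)\le0 .
$$
Since $v\le\phi$ on $\partial B_1\cup\{0\}$, part 1 follows by comparison.

For part 2, extend $W=(v-\phi)_+$ by zero and let $E=\max W$. We must show $E\le C\eta^2$, and may assume $E>0$. On $\{W>0\}$,
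$$
\tfrac34|z|\le\psi(|z|)<e\cdot z+\tfrac14|z| .
$$
On this set we thus have $e\cdot\hat z>\frac12$ and $\frac34\le\psi'\le\frac54$, so that $\nabla\phi\cdot e\ge\frac14$ and $|\nabla\phi|\le2$. In particular, $W$ is Lipschitz. Apply (3.2) to $v$ and $\phi$, test the difference with $(W-k)_+$, and let $k\downarrow0$. By (3.3),
$$
I:=\int_{\{W>0\}}(\nabla\phi\cdot\nabla W)^2+|\nabla W|^4\le CE\eta^3 . \tag{3.4}
$$

Rotate so that $W(z_0)=E$ with $z_0$ on the positive first axis. The curves $t\mapsto z_0+(t,\tau\eta\sqrt t)$, with $0<t<1$ and $|\tau|<1$, fill a region $P$ and end outside $B_1$. On $P$ we have $|\hat z-(1,0)|\le\eta/\sqrt t$. Hence, on $P\cap\{W>0\}$, their velocity differs from $\nabla\phi/\psi'$ by at most $3\eta/\sqrt t$. Integrating along the curves and averaging in $\tau$ gives
$$
E\le C\int_P\Big(\frac{|\nabla\phi\cdot\nabla W|}{\eta\sqrt t}+\frac{|\nabla W|}{t}\Big)\le C(I/\eta)^{1/2}+C(I\eta^3)^{1/4}.
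$$
Here we used Hölder's inequality with $\int_P(\eta^2t)^{-1}=4/\eta$ and $\int_Pt^{-4/3}=12\eta$. By (3.4), $E\le C(E\eta^2)^{1/2}+C(E\eta^6)^{1/4}$, and so $E\le C\eta^2$. ∎

For two functions $u,w$ and $\lambda>0$, set
$$
\Xi(x,y)=u(x)-w(y)+\lambda\Big|\frac{x+y}2\Big|^2 .
$$

**Lemma 3.2 (Two-point maximum principle).** *There is an absolute constant $C_0\ge8$ with the following property. Let $B=B_\delta(m)$ with $|m|\le1$ and $\delta\le1$. Let $w\in C(\overline B)$ be infinity superharmonic, let $u\in C^2(\overline B)$, and put $s=|\nabla u(m)|$. Suppose that*
$$
|\nabla u-\nabla u(m)|\le\frac s8\ \text{ in }B,\qquad\int_B|\Delta_\infty u|\le\lambda^3\delta,\qquad s\delta\ge C_0\lambda .
$$
*Then the maximum of $\Xi$ over $\{x,y\in\overline B:|x-y|\le\delta\}$ is not attained at a pair with midpoint $m$.*

*Proof.* Suppose it is attained at $(m+\delta a,m-\delta a)$, where $|a|\le\frac12$. Put $\eta=\lambda/s\le\delta/C_0$ and $\xi=\eta m$, and define
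$$
v_1(z)=\frac{u(m+\delta z)-u(m)}{s\delta},\qquad v_2(z)=\frac{w(m)-w(m+\delta z)}{s\delta}.
$$
Comparison with the pairs $(m+\delta z,m)$ and $(m,m+\delta z)$ gives
$$
v_i(z)+\xi\cdot z\le S:=v_1(a)+v_2(-a)-\frac{\eta\delta}4\qquad\text{for }|z|=1,\ i=1,2 .
$$
Apply Lemma 3.1(2) to $v_1$ at $a$. In particular $S\ge\frac34$, so we may also apply Lemma 3.1(1) to $v_2$ at $-a$. The sum of the two bounds is $v_1(a)+v_2(-a)\le S+C\eta^2$. Thus $\delta\le4C\eta\le4C\delta/C_0$, which is false for large $C_0$. ∎

### 3.2. Interior gradient estimate

Lemma 3.2 needs a nearly constant gradient. We first draw its consequences in that situation, and then show that the gradient is uniformly continuous in general.

**Lemma 3.3.** *Let $u\in C^2(\overline B_1)$ satisfy $|\nabla u-e|\le\frac1{20}$ for a unit vector $e$.*

1. *The infinity harmonic function $h$ with $h=u$ on $\partial B_1$ satisfies $|u-h|\le C\|\Delta_\infty u\|_{L^1(B_1)}^{1/4}$.*
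2. *If $R(u;B_1)\le1$, then $[\nabla u]_{\gamma,B_{1/2}}\le C$.*

*Proof.* Both $u$ and $h$ are $2$-Lipschitz. Given $F>\|\Delta_\infty u\|_{L^1}$, define $\delta$ and $\lambda$ by $\delta=2C_0\lambda$ and $\lambda^3\delta=F$. We may assume $\delta<1$. Maximize $\Xi$, with $w=h$, over pairs in $\overline B_1$ with $|x-y|\le\delta$. By Lemma 3.2, the midpoint of a maximizing pair is within $\delta$ of $\partial B_1$. Hence $\max(u-h)\le\max\Xi\le8\delta+\lambda\le CF^{1/4}$. The same argument applies to $-u$, which proves part 1.

For part 2, let $x\in B_{1/2}$ and $\rho\le\frac12$. By part 1 and scaling, $u$ is within $C\rho^{1+3\alpha/4}$ of a $2$-Lipschitz infinity harmonic function on $B_\rho(x)$. Put $t=\frac12\rho^{1+\alpha/2}$. By (K2), on $B_t(x)$ the function $u$ is within
$$
C\rho^{1+3\alpha/4}+Ct(t/\rho)^{\alpha_0}\le Ct^{1+\gamma}
$$
of an affine function. Campanato's characterization of $C^{1,\gamma}$ finishes the proof. ∎

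Part 1 implies a closure property:
$$
u_n\in C^2,\quad u_n\to v\text{ in }C^1_{\rm loc},\quad R(u_n)\to0\quad\Longrightarrow\quad v\text{ is infinity harmonic}. \tag{3.5}
$$
Indeed, near a point where $\nabla v\neq0$, the function $v$ is a uniform limit of infinity harmonic functions. At a critical point of $v$, every touching test function $\phi$ has $\Delta_\infty\phi=0$.

**Proposition 3.1 (Interior $C^{1,\gamma}$ estimate).** *For balls centered at $x_0$ and every $u\in C^2(\overline B_D)$,*
$$
\sup_{B_{D/4}}|\nabla u|+D^\gamma[\nabla u]_{\gamma,B_{D/4}}\le C\Big(\frac{\max_{\overline B_D}u-u(x_0)}D+D^\alpha R(u;B_D)\Big).
$$

*Proof.* We first bound the Hölder seminorm by the size of the gradient, and then bound the gradient. By scaling, take $x_0=0$ and $D=1$. Assume $R(u;B_1)\le1$ throughout, and write $d_x=1-|x|$.

*1. Removing a relative error.* Let $N\ge1$ and $s=|\nabla u(0)|\le N$. Suppose that
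$$
|\nabla u(z)-\nabla u(0)|\le\frac s{40}+N|z|^\gamma\quad\text{in }B_1 .
$$
We claim that $|\nabla u(z)-\nabla u(0)|\le CN|z|^\gamma$. Define $\rho$ by $N\rho^\gamma=s/40$. For $|z|\ge\rho/2$ the claim is immediate. For $|z|<\rho/2$, apply Lemma 3.3(2) to $u(\rho\,\cdot)/(s\rho)$, for which $R\le\rho^\alpha/s\le1$. It gives the bound $Cs(|z|/\rho)^\gamma=40CN|z|^\gamma$.

*2. Bounded gradients are Hölder continuous.* Suppose $|\nabla u|\le1$. Let $N(u)$ be the least constant such that
$$
|\nabla u(y)-\nabla u(x)|\le\tfrac1{40}|\nabla u(x)|+N(u)\big(|x-y|/d_x\big)^\gamma\qquad(x,y\in B_1).
$$
It is finite because $u\in C^2(\overline B_1)$. We show that it is bounded independently of $u$.

Suppose $N_n=N(u_n)\to\infty$. Choose $x_n,y_n$ for which the inequality fails with $N_n/2$ in place of $N_n$. Put $\rho_n=|x_n-y_n|$, so that $\rho_n/d_{x_n}\to0$, and set
$$
A_n=|\nabla u_n(x_n)|+N_n(\rho_n/d_{x_n})^\gamma,\qquad v_n(z)=\frac{u_n(x_n+\rho_nz)-u_n(x_n)}{A_n\rho_n}.
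$$
On the expanding balls $|z|<d_{x_n}/(2\rho_n)$ we have $R(v_n)\le\rho_n^{\alpha-\gamma}/N_n\to0$ and
$$
|\nabla v_n(z')-\nabla v_n(z)|\le\tfrac1{40}|\nabla v_n(z)|+2|z-z'|^\gamma,\qquad|\nabla v_n(z)|\le2+2|z|^\gamma .
$$
Moreover, $|\nabla v_n(e_n)-\nabla v_n(0)|\ge\frac1{40}$ for the unit vector $e_n=(y_n-x_n)/\rho_n$.

By Step 1, the gradients $\nabla v_n$ are locally equicontinuous. By (3.5), a subsequence converges in $C^1_{\rm loc}$ to an entire infinity harmonic function $v$. This function is not affine, and $|\nabla v|\le2+2|z|^\gamma$. Since $\gamma<\alpha_0$, applying (K2) on large balls gives a contradiction.

Thus $N(u)\le C$. Step 1, applied on the balls $B_{d_x}(x)$, now gives $|\nabla u(y)-\nabla u(x)|\le C(|x-y|/d_x)^\gamma$.

*3. The gradient bound.* Suppose that $v=u(0)+1-u\ge0$. Let $G=\max d_x^5|\nabla v(x)|$, attained at $x$, and put $s=|\nabla v(x)|$. Integration along the segment from $0$ to $x$ gives $v(x)\le1+sd_x/4$. The function $\tilde v(z)=2v(x+d_xz/2)/(sd_x)$ therefore satisfies, in $B_1$,
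$$
\tilde v\ge0,\qquad|\nabla\tilde v(0)|=1,\qquad|\nabla\tilde v|\le32,\qquad\tilde v(0)\le\tfrac12+\tfrac2G,\qquad R(\tilde v)\le\tfrac1G .
$$
If $G\to\infty$ along a sequence, Step 2 and (3.5) give a nonnegative infinity harmonic limit $h$ with $|\nabla h(0)|=1$ and $h(0)\le\frac12$. Comparison with a cone gives $h(z)\ge h(0)(1-|z|)$, hence $|\nabla h(0)|\le h(0)$, a contradiction. So $G\le C$, and Step 2 on $B_{1/2}$ completes the proof. ∎

### 3.3. The error bound

We use the following form of the patching construction of [16]. Let $h\in C(\overline\Omega)$ be infinity harmonic and put $V_r=\{x\in\Omega:|\nabla h(x)|<r\}$, which is open by (K2). Set $h^r=h$ outside $V_r$. For $x\in V_r$, set
$$
h^r(x)=\inf\{h(y)+r\operatorname{length}(\Gamma)\},
$$
where $\Gamma$ ranges over polygonal paths from a point $y\in\partial V_r$ to $x$ that lie in $V_r$ apart from $y$.

**Lemma 3.4.** *The function $h^r$ is continuous on $\overline\Omega$ and has the following properties.*

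1. *$h\le h^r\le h+2r\operatorname{dist}(\cdot,\mathbb R^2\setminus V_r)$.*
2. *$h^r$ is $2r$-Lipschitz on every ball contained in $V_{2r}$.*
3. *If $\phi\in C^2$ touches $h^r$ from below at $x\in\Omega$, then $|\nabla\phi(x)|\ge r$ and $\Delta_\infty\phi(x)\le0$.*
4. *If $\overline B_\delta(x)\subset\Omega$, then $\min_{\overline B_\delta(x)}h^r\le h^r(x)-r\delta$.*

*Proof.* The lower bound in 1 holds because $|\nabla h|<r$ along every admissible path. The upper bound follows by using a segment to a nearest point of $\partial V_r$. Since $h^r$ is $r$-Lipschitz along segments in $V_r$, continuity follows.

For 2, suppose that the segment from $x$ to $x'$ is not contained in $V_r$, and let $y$ be its first point outside $V_r$. Then $h^r(x)\le h(y)+r|x-y|\le h^r(x')+2r|x-x'|$.

For 3, if $x\notin V_r$ then $\phi$ also touches $h$ from below, and the claim follows. Let $x\in V_r$. Then $|\nabla\phi(x)|\le r$. Every admissible path crosses the small circles $\partial B_t(x)$, so there are $y_t\in\partial B_t(x)$ with $h^r(y_t)=h^r(x)-rt$. Consequently,
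$$
\phi(y_t)\le\phi(x)-rt,\qquad\phi(y_t)+\phi(2x-y_t)\le2\phi(x).
$$
As $t\to0$, the first inequality gives $|\nabla\phi(x)|=r$ and $(x-y_t)/t\to\nabla\phi(x)/r$. The second then gives $\Delta_\infty\phi(x)\le0$.

By 3, the function $y\mapsto h^r(y)+r'(|y-x|^2+\epsilon^2)^{1/2}$ has no interior minimum when $0<r'<r$. Letting $\epsilon\to0$ and $r'\to r$ gives 4. ∎

**Theorem 3.1 (Residual error bound for infinity Laplace problems).** *Let $\Omega\subset\mathbb R^2$ be any bounded open set and let $2<q\le\infty$. If $u\in C^2(\Omega)\cap C(\overline\Omega)$ and $h\in C(\overline\Omega)$ is infinity harmonic in $\Omega$, then*
$$
\max_{\overline\Omega}|u-h|\le\max_{\partial\Omega}|u-h|+C_q(\operatorname{diam}\Omega)^{\frac43-\frac2{3q}}\,\|\Delta_\infty u\|_{L^q(\Omega)}^{1/3}.
$$
*The exponent $\frac13$ cannot be increased.*

*Proof.* Optimality follows by taking $h=0$ and small multiples of a fixed $u\in C_c^\infty(\Omega)$. For the estimate, we compare $u$ with $h^r$ and bound the change that occurs when $r$ is doubled.

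*1. Reduction to one range of slopes.* By exhaustion and scaling, assume $u\in C^2(\overline\Omega)$, $\Omega\subset B_1$ and $R(u;\Omega)\le1$. By symmetry and (3.1), it suffices to prove $\max(u-h)\le b+C$, where $b=\max_{\partial\Omega}(u-h)$. Put
$$
M(r)=\max_{\overline\Omega}(u-h^r),\qquad A=3C_0 .
$$
Lemma 3.4 gives $\max(u-h)\le M(A)+2A$, and $M(r)=b$ when $r>\sup|\nabla u|$.

For $r\ge A$, define
$$
\delta=(A/r)^{1/(1-\alpha)},\qquad\lambda=\delta^\alpha,\qquad D=K\delta,
$$
where $K\ge8$ will depend only on $q$. Note that $r\delta=A\lambda$. We claim that
$$
M(r)\le M(2r)+10rD. \tag{3.6}
$$
Since $rD=KA(A/r)^{\alpha/(1-\alpha)}$, summing (3.6) over $r=2^kA$ proves the theorem.

*2. A maximizing pair.* Suppose that (3.6) fails. Write $w=h^r$ and $\omega(x)=\operatorname{dist}(x,\mathbb R^2\setminus V_{2r})$. Where $\omega\le2D$, Lemma 3.4(1) gives $h^{2r}\le w+8rD$. Hence
$$
u-w<M(r)-2rD\quad\text{on }\{x\in\overline\Omega:\omega(x)\le2D\}. \tag{3.7}
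$$
In particular, $u-w$ attains its maximum at a point $x_0$ with $\omega(x_0)>2D$.

Let $(x,y)$ maximize $\Xi$ over the compact set of pairs with $|x-y|\le\delta$ and $\omega(\frac{x+y}2)\ge D$. Let $m$ be its midpoint. One competitor consists of $x_0$ and a minimum point of $w$ on $\overline B_\delta(x_0)$. By Lemma 3.4(4),
$$
u(x)-w(y)\ge M(r)+r\delta-\lambda\ge M(r)+\tfrac12r\delta .
$$
Using Lemma 3.4(2) and $u-w\le M(r)$, we obtain
$$
(u-w)(x)\ge M(r)-2r\delta,\qquad u(x)-u(y)\ge\tfrac12r\delta. \tag{3.8}
$$
By (3.7), $\omega(x)>2D$. So all pairs in $\overline B_\delta(m)$ at distance at most $\delta$ are competitors.

*3. The gradient near the pair.* On $\overline B_D(x)\subset V_{2r}$ we have
$$
u\le M(r)+w\le u(x)+4rD .
$$
Since $D\le1\le r$, Proposition 3.1 bounds the oscillation of $\nabla u$ on $\overline B_\delta(m)$ by $CrK^{-\gamma}$. Fix $K$ so that this is at most $r/24$.

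By (3.8), $|\nabla u|\ge r/2$ somewhere between $x$ and $y$. Thus $s=|\nabla u(m)|\ge r/3$. It follows that the oscillation is at most $s/8$ and that $s\delta\ge C_0\lambda$. Finally, $\int_{B_\delta(m)}|\Delta_\infty u|\le\delta^{1+3\alpha}=\lambda^3\delta$. This contradicts Lemma 3.2 and proves (3.6). ∎

## 4. Approximation via the $p$-Laplacian

We now construct smooth functions with small $L^q$ residual. The main step is a pointwise bound on the infinity Laplacian of a $p$-harmonic function that is independent of $p$. We obtain it by comparison with Aronsson's homogeneous $p$-harmonic saddle [19], written through its Legendre transform.

**Lemma 4.1.** *Let $p\ge3$, and let $v$ be $p$-harmonic near $\overline B_\rho(x_0)\subset\mathbb R^2$, with $|\nabla v|\le L$ on this disc. If $\nabla v(x_0)\ne0$, then at $x_0$,*
$$
|\Delta_\infty v|\le\frac{4L^3}\rho,\qquad|\nabla v|^2|D^2v|\le\frac{CpL^3}\rho .
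$$

*Proof.* Take $x_0=0$ and $\rho=L=1$, and assume $D^2v(0)\neq0$. Put $\mu=p-1$ and $\zeta_0=\nabla v(0)$.

*1. The osculating saddle.* For $\zeta\ne0$, let $\mathcal S(\zeta)$ be the linear space of matrices that have the form
$$
X=\begin{pmatrix}a&b\\ b&-\mu a\end{pmatrix}
$$
in the frame $(\hat\zeta,\hat\zeta^\perp)$. The $p$-Laplace equation says that $D^2v\in\mathcal S(\nabla v)$. For such matrices,
$$
-\det X=\mu a^2+b^2,\qquad|X|^2\le-2\mu\det X. \tag{4.1}
$$
Let $k\in(2,4)$ solve $k(k-1)=\mu(4-k)$, and note that $k^2\le4\mu$. For $t>0$ and $\beta_0\in\mathbb R$, set $H(\zeta)=t|\zeta|^k\cos\beta$, where $\beta=2\arg\zeta-\beta_0$. Then $H\in C^2(\mathbb R^2)$, and in the same frame
$$
D^2H(\zeta)=\tau\begin{pmatrix}k\cos\beta&-2\sin\beta\\-2\sin\beta&-\frac k\mu\cos\beta\end{pmatrix},\qquad\tau=t(k-1)|\zeta|^{k-2}.
$$
Thus $D^2H(\zeta)^{-1}\in\mathcal S(\zeta)$, and we can choose $t$ and $\beta_0$ so that $D^2H(\zeta_0)^{-1}=D^2v(0)$.

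Since $|\det D^2H|\ge\tau^2k^2/\mu$, the entries of $D^2v(0)$ satisfy $|a|\le1/(k\tau)$ and $|b|\le\mu/\tau$. As $|\zeta_0|\le1$ and $2<k<4$, we get
$$
|\Delta_\infty v(0)|=|\zeta_0|^2|a|\le\frac1{2t},\qquad|\zeta_0|^2|D^2v(0)|\le\frac{Cp}t .
$$
It remains to prove $t\ge\frac18$.

*2. A degree argument.* Suppose $t<\frac18$, and define $Z(x)=x-\nabla H(\nabla v(x))$. Since $|Z(x)-x|\le4t$, the degree of $Z$ on $B_1$ at the value $Z(0)$ is one. By (K3), $Z\in W^{1,2}$, and almost everywhere
$$
DZ=D^2H(\nabla v)\,\big(D^2H(\nabla v)^{-1}-D^2v\big).
$$
The second factor and the inverse of the first belong to $\mathcal S(\nabla v)$. By (4.1), $|DZ|^2\le4\mu^2\det DZ$. By (K4), the local index of $Z$ at $0$ is therefore one.

Near $0$, define an analytic function $U$ by
$$
\nabla H(\nabla U(x))=x-Z(0),\qquad\nabla U(0)=\zeta_0,\qquad U(0)=v(0).
$$
Then $D^2U\in\mathcal S(\nabla U)$, and $U$ agrees with $v$ to second order at $0$. Since $Z$ has discrete fibers, $v-U$ does not vanish identically. Let $P$ be its lowest Taylor term, of degree $j\ge3$.

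Subtracting the equations for $v$ and $U$ and comparing terms of degree $j-2$ gives $D^2P\in\mathcal S(\zeta_0)$. So $P$ is harmonic after a linear change of variables, and $\nabla P$ has an isolated zero of index $1-j$. Now
$$
Z(x)-Z(0)=\nabla H(\nabla U)-\nabla H(\nabla v)=-D^2H(\zeta_0)\nabla P(x)+O(|x|^j).
$$
Since $\det D^2H(\zeta_0)<0$, the index of $Z$ at $0$ is $j-1\ge2$, a contradiction. ∎

For an open set $O$, write $O_\epsilon=\{x\in O:\operatorname{dist}(x,\partial O)>\epsilon\}$. Let $\varrho_\sigma$ be a standard mollifier supported in $B_\sigma$.

**Proposition 4.1 (Smooth approximations with small residual).** *Let $O\subset\mathbb R^2$ be bounded and open, let $g$ be $1$-Lipschitz on $\mathbb R^2$, and let $2\le q<\infty$. For $0<\epsilon<1$ and $p\ge3/\epsilon$, let $v_p$ be the $p$-harmonic extension of $g$ in $O$. Put $\sigma=p^{-5q}$ and $u_p=v_p*\varrho_\sigma$. Then, on $O_\epsilon$,*
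$$
|u_p-v_p|\le C\sigma,\qquad|D^ju_p|\le C\sigma^{1-j}\ \ (j=1,2,3),\qquad\|\Delta_\infty u_p\|_{L^q(O_\epsilon)}\le\frac{C}{\epsilon\,p^{1/q}} .
$$
*The constant depends only on $q$ and an upper bound for $|O|$. In particular, for fixed $\epsilon$, the functions $u_p$ converge uniformly on $O_\epsilon$ to the infinity harmonic extension of $g$.*

*Proof.* Write $v=v_p$. We bound its gradient, then its residual, and finally the effect of mollification.

*1. Gradient.* For $x\in O_{\epsilon/4}$, maximize $(\epsilon/4-|y-x|)^{2/p}|\nabla v(y)|$ over $\overline B_{\epsilon/4}(x)$. At a maximum point $y$, put $\rho=\epsilon/4-|y-x|$ and $s=|\nabla v(y)|$. Then $|\nabla v|\le2s$ on $B_{\rho/2}(y)$.

By Lemma 4.1, $|\nabla v|^3$ is $(Cps^3/\rho)$-Lipschitz on $B_{\rho/4}(y)$. Hence $|\nabla v|\ge s/2$ on $B_{c\rho/p}(y)$. Since $\int_O|\nabla v|^p\le|O|$, we obtain $s\rho^{2/p}\le2(Cp^2|O|)^{1/p}$. It follows that $|\nabla v|\le C$ on $O_{\epsilon/4}$, which gives the first two assertions.

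*2. Residual of $v$.* Put $\Lambda=p/\epsilon$. On $O_{\epsilon/2}$, Lemma 4.1 gives almost everywhere
$$
|\Delta_\infty v|\le C/\epsilon,\qquad|\nabla v|^2|D^2v|\le C\Lambda. \tag{4.2}
$$
As in [10], we use the distributional identity
$$
\det D^2v=\partial_{12}(\partial_1v\,\partial_2v)-\tfrac12\partial_{11}\big((\partial_2v)^2\big)-\tfrac12\partial_{22}\big((\partial_1v)^2\big).
$$
Testing it with a cutoff, and using $\det D^2v\le0$, gives $\int_{O_{\epsilon/2}}|\det D^2v|\le C\epsilon^{-2}$. By (4.1), on $O_{\epsilon/2}$,
$$
\|\Delta_\infty v\|_{L^2}\le C\epsilon^{-1}p^{-1/2},\qquad\|D^2v\|_{L^2}\le C\Lambda .
$$
Interpolation with (4.2) yields $\|\Delta_\infty v\|_{L^q}\le C\epsilon^{-1}p^{-1/q}$.

*3. Mollification.* Fix $x\in O_\epsilon$. Let $G$ be the maximum of $|\nabla v|$ on $\overline B_\sigma(x)$, and let $\omega\le 2G$ be the oscillation of $\nabla v$ there. By (4.2), $|\nabla v|^2\nabla v$ is $C\Lambda$-Lipschitz on this ball. The inequality
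$$
\big||a|^2a-|b|^2b\big|\ge\tfrac12(|a|^2+|b|^2)|a-b|
$$
then gives $G^2\omega\le C\Lambda\sigma$. Consequently $\omega\le C(\Lambda\sigma)^{1/3}$ and $|\Delta_\infty u_p(x)|\le CG^2\omega/\sigma\le C\Lambda$.

The commutator $E=\Delta_\infty u_p-(\Delta_\infty v)*\varrho_\sigma$ therefore satisfies
$$
|E|\le C\Lambda,\qquad|E|\le C(\Lambda\sigma)^{1/3}\,|D^2v|*\varrho_\sigma .
$$
By interpolation, $\|E\|_{L^q(O_\epsilon)}\le C\Lambda(\Lambda\sigma)^{2/(3q)}$. Since $\Lambda\le p^2$ and $\sigma=p^{-5q}$, this is at most $Cp^{-2/3}\le Cp^{-1/q}$. The final assertion follows from (K1). ∎

## 5. Physics-Informed Neural Networks

### 5.1. PINNs convergence without structural assumptions

**Theorem 5.1 (Convergence of PINNs in the plane).** *Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain, let $g$ be Lipschitz, and let $2<q<\infty$. There are $\kappa=\kappa(q)>0$ and $C=C(\Omega,g,q)$ such that*
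$$
\inf_{\mathcal N_N}\mathcal L_q\le CN^{-\kappa}.
$$
*If $u_N\in\mathcal N_N$ attains this infimum up to an error $\tau_N\le1$, then*
$$
\|u_N-u^*\|_{C(\overline\Omega)}\le C(N^{-\kappa}+\tau_N).
$$
*Moreover, on every compact set $K\subset\Omega$,*
$$
\|\nabla u_N-\nabla u^*\|_{C(K)}\le C_K(N^{-\kappa}+\tau_N)^{\gamma/(1+\gamma)}.
$$

*Proof.* We may assume that $g$ is $1$-Lipschitz on $\mathbb R^2$. For small $\epsilon$, let $O$ be the $2\epsilon$-neighborhood of $\Omega$. Apply Proposition 4.1 with $p=\epsilon^{-4q}$. Then $\|\Delta_\infty u_p\|_{L^q(\Omega)}\le C\epsilon^3$.

Since $\Omega$ is Lipschitz, every point of $\partial\Omega$ is within $C\epsilon$ of $\partial O$. Apply Morrey's inequality, whose constant is uniform for $p\ge3$, to $v_p-g\in W_0^{1,p}(O)$. It gives $|v_p-g|\le C\epsilon^{1-2/p}\le C\epsilon$ on $\partial\Omega$. Hence $\mathcal L_q(u_p)\le C\epsilon$.

After multiplication by a cutoff, $u_p|_{\overline\Omega}$ extends to a fixed square with $C^3$ norm at most $C\sigma^{-3}$. If $N\ge\sigma^{-15}$, then (K5) provides a network within $C\sigma^2$ of it in $C^2$. Since $|\nabla u_p|\le C$ and $|D^2u_p|\le C/\sigma$, the residual changes by at most $C\sigma\le C\epsilon^3$. This network has loss at most $C\epsilon$. As $\sigma=\epsilon^{20q^2}$, the first assertion follows.

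The uniform error bound is now Theorem 3.1. By Proposition 3.1 and (K2), $u_N-u^*$ is bounded in $C^{1,\gamma}$ on compact subsets of $\Omega$. Interpolation gives the gradient bound. ∎

The same conclusions apply to sufficiently fine sampling. If the weights range over a compact set, the networks form a compact subset of $C^2(\overline\Omega)$. The sampled loss then converges uniformly to $\mathcal L_q$ on this set, as the boundary points become dense and the interior points equidistribute.

### 5.2. Other exponents and dimensions

**Theorem 5.2 (Sharpness).** *Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain.*

1. *If $d=2$, every Lipschitz function $v$ is the uniform limit on $\overline\Omega$ of uniformly Lipschitz smooth functions $u_n$ with $\|\Delta_\infty u_n\|_{L^2(\Omega)}\to0$.*
2. *If $d=2$ and $u^*$ is nonconstant with a critical point in $\Omega$, then $\inf_{C^2(\overline\Omega)}\mathcal L_\infty>0$.*
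3. *If $d\ge3$ and $q<\infty$, every $v\in C^\infty(\overline\Omega)$ is the limit in $C^1(\overline\Omega)$ of functions $u_n\in v+C_c^\infty(\Omega)$ with $\|\Delta_\infty u_n\|_{L^q(\Omega)}\to0$.*

*Proof.* *1. The mean squared residual.* Let $v$ be $1$-Lipschitz on $\mathbb R^2$, and let $0<\ell<1$. At the lattice point $z=\ell(i,j)$, prescribe the value $v(z)+(-1)^{i+j}4\ell$. Extend these data to a $9$-Lipschitz function on $\mathbb R^2$. Let $B$ be a disc containing the $3$-neighborhood of $\Omega$, and let $h$ be the infinity harmonic extension in $O=B\setminus\ell\mathbb Z^2$. Then $|h-v|\le C\ell$ near $\overline\Omega$.

Let $z$ be a lattice point within $\ell$ of $\Omega$, with $i+j$ even. The odd case is symmetric. On the boundary of the square spanned by the four neighbors of $z$,
$$
h\le v(z)-3\ell+9\ell/\sqrt2\le h(z)-\ell/2 .
$$
Comparison with a cone gives
$$
\tfrac12|x-z|\le h(z)-h(x)\le9|x-z|\quad\text{in }B_{\ell/2}(z). \tag{5.1}
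$$

For large $T$, put $t_1=e^{-T}\ell/8$. Choose a smooth $\psi$ that is constant for $t\le t_1$ and equal to $t$ for $t\ge\ell/8$, with $0\le\psi'\le1$ and $|\psi''(t)|\le2/(Tt)$ for $t>0$. Let $u_p\to h$ be the approximations on $O_{t_1/20}$ given by Proposition 4.1 with $q=2$, after scaling the data.

In $B_{\ell/2}(z)$, replace $u_p$ by $\tilde u=h(z)-\psi(h(z)-u_p)$. For large $p$, (5.1) shows that $\tilde u=u_p$ near $\partial B_{\ell/2}(z)$. It also shows that $\tilde u$ is constant near the removed disc, so $\tilde u$ extends smoothly across it. The gradient remains bounded independently of all parameters, and
$$
\Delta_\infty\tilde u=(\psi')^3\Delta_\infty u_p-(\psi')^2\psi''|\nabla u_p|^4 .
$$
By (5.1),
$$
\limsup_{p\to\infty}\int_{B_{\ell/2}(z)}|\Delta_\infty\tilde u|^2\le\frac C{T^2}\int_{t_1/9}^{\ell/2}\frac{d\rho}\rho\le\frac CT .
$$
Make this replacement at each of the finitely many lattice points within $\ell$ of $\Omega$. The result is within $C\ell$ of $v$. Choosing $\ell$ small, then $T$ large, and then $p$ large proves part 1.

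*2. The uniform residual.* Suppose $\mathcal L_\infty(u_n)\to0$. By Theorem 3.1 and Proposition 3.1, $u_n\to u^*$ in $C^1_{\rm loc}$. Critical points of a nonconstant planar infinity harmonic function are isolated, by Xu [12, Theorem 1.2]. (For Aronsson's example this is evident.) Choose a closed disc $B\subset\Omega$ whose center $x_0$ is its only critical point, and let $c=\min_{\partial B}|\nabla u^*|>0$.

By the strong maximum principle, there is $x_1\in B$ with $u^*(x_1)>u^*(x_0)$ and $|\nabla u^*(x_1)|<c/2$. Consider the trajectory $\dot X=\nabla u_n(X)$ starting at $x_1$. For large $n$, it avoids a fixed neighborhood of $x_0$, because $u_n$ increases along it. While it stays in $B$, the quantity $\frac d{dt}u_n(X)=|\nabla u_n(X)|^2$ is therefore bounded below. So it reaches $\partial B$ in a time bounded independently of $n$. But
$$
\frac d{dt}|\nabla u_n(X)|^2=2\Delta_\infty u_n(X)\to0
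$$
uniformly, which is incompatible with $|\nabla u^*(x_1)|<c/2$.

*3. Higher dimensions.* Assume $q\ge2$. A radially decreasing smooth bump $w$ in $\mathbb R^2$ satisfies
$$
\int_{\mathbb R^2}\Delta_\infty w=-\frac{2\pi}3\int_0^\infty w'(\rho)^3\,d\rho>0 .
$$
Repeat a small multiple of such a bump periodically. This gives a smooth $\mathbb Z^2$-periodic $w$ with $\int_{[0,1]^2}|1-\Delta_\infty w|^q=1-3c$ for some $c>0$.

Let $u$ be smooth, put $f=\Delta_\infty u$, and suppose $f(x_0)\neq0$. Then $\nabla u(x_0)\ne0$. Since $d\ge3$, the flow box theorem gives a smooth map $Y=(Y_1,Y_2)$ near $x_0$ with $\nabla u\cdot\nabla Y_i=0$, such that $\nabla Y_1$ and $\nabla Y_2$ are orthonormal at $x_0$. Let $B=B_\rho(x_0)$, let $\chi\in C_c^\infty(B;[0,1])$, and set
$$
\varphi=-f(x_0)^{1/3}\epsilon^{4/3}\chi\,w(Y/\epsilon).
$$
Then $\|\varphi\|_{C^1}=O(\epsilon^{1/3})$. Differentiation along $\nabla u$ annihilates functions of $Y/\epsilon$. Hence
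$$
\nabla(\nabla u\cdot\nabla\varphi)=O(\epsilon^{1/3}),\qquad\nabla u\cdot\nabla|\nabla\varphi|^2=O(\epsilon^{2/3}).
$$
Expanding $2\Delta_\infty(u+\varphi)=\nabla(u+\varphi)\cdot\nabla|\nabla(u+\varphi)|^2$, we find
$$
\Delta_\infty(u+\varphi)=f-f(x_0)\chi^3\big[(\Delta_\infty w)(Y/\epsilon)+O(\rho)\big]+O(\epsilon^{1/3}),
$$
where the $O(\rho)$ term is uniform in $\chi$ and $\epsilon$.

Since $Y$ is a submersion, $Y/\epsilon$ equidistributes modulo $\mathbb Z^2$ as $\epsilon\to0$. For every sufficiently small $\rho$, we can therefore take $\chi=1$ on most of $B$, and then $\epsilon$ small, to obtain
$$
\int_B|\Delta_\infty(u+\varphi)|^q\le(1-2c)\int_B|f|^q .
$$
By Vitali's covering theorem, finitely many disjoint such balls carry half of $\int_\Omega|f|^q$. Thus a compactly supported perturbation, arbitrarily small in $C^1$, reduces this integral by the factor $1-c$. Start from $v$ and repeat, with the sum of the $C^1$ norms as small as we wish. ∎

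By (K5), the functions in parts 1 and 3 can be replaced by $\tanh$ networks, with an arbitrarily small additional boundary error. These parts also apply to the loss implemented in [1]. Division by $\eta^2+|\nabla u|^2$ multiplies the residual by at most $\eta^{-2}$, and clipping and outlier removal only reduce the loss.

Part 2 extends to approximate solutions Aronsson's theorem that nonconstant planar $C^2$ solutions have no critical points [20]. It applies to the Aronsson test problems of [1], on both the square and the disc.

## 6. Conclusions

For the planar infinity Laplace problem, the $L^q$ residual both controls the error and can be made arbitrarily small, for all Lipschitz data, exactly when $2<q<\infty$. Replacing the mean square of the residual by its mean fourth power, and measuring the boundary error in the maximum norm, therefore gives a loss whose minimizing sequences converge to the viscosity solution. By interpolation, a vanishing mean squared residual also suffices in the plane if some higher moment of the residual stays bounded. In three or more dimensions, no finite moment controls the error.

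We have not analyzed the optimizer, whose error enters Theorem 5.1 through $\tau_N$, and we have not tried to optimize the rate $\kappa$. The best rate in the network size, and a version of Theorem 3.1 for the $p$-Laplacian that is uniform in $p$, are natural next questions.

## References

1. T. S. Au Yeung, K. C. Cheung, H. Potgieter, S. J. Ruuth, S. See, Deep-learning solvers and surrogates for infinity and $p$-Laplace problems, arXiv:2609.30809 (2026).
2. M. Raissi, P. Perdikaris, G. E. Karniadakis, Physics-informed neural networks, J. Comput. Phys. 378 (2019).
3. R. Jensen, Uniqueness of Lipschitz extensions: minimizing the sup norm of the gradient, Arch. Ration. Mech. Anal. 123 (1993).
4. T. Bhattacharya, E. DiBenedetto, J. Manfredi, Limits as $p\to\infty$ of $\Delta_pu_p=f$ and related extremal problems, Rend. Sem. Mat. Univ. Politec. Torino (1989).
5. P. Lindqvist, Notes on the Infinity Laplace Equation, Springer, 2016.
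6. K. Choi, S. Ko, D. Kwon, Robust training and rigorous error analysis of physics-informed neural networks for the $p$-Laplace equation, arXiv:2608.24205 (2026).
7. C. Esteve-Yagüe, R. Tsai, S. Osher, When does least-squares residual minimization solve a differential equation?, arXiv:2609.35716 (2026).
8. G. Lu, P. Wang, Inhomogeneous infinity Laplace equation, Adv. Math. 217 (2008).
9. F. Charro, G. De Philippis, A. Di Castro, D. Máximo, On the Aleksandrov–Bakelman–Pucci estimate for the infinity Laplacian, Calc. Var. PDE 48 (2013).
10. H. Koch, Y. R.-Y. Zhang, Y. Zhou, An asymptotic sharp Sobolev regularity for planar infinity harmonic functions, J. Math. Pures Appl. 132 (2019).
11. L. C. Evans, O. Savin, $C^{1,\alpha}$ regularity for infinity harmonic functions in two dimensions, Calc. Var. PDE 32 (2008).
12. K. Xu, Infinity-harmonic functions and inverse mean curvature flow clusters, arXiv:2607.06698 (2026).
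13. L. D'Onofrio, F. Giannetti, T. Iwaniec, J. Manfredi, T. Radice, Divergence forms of the $\infty$-Laplacian, Publ. Mat. 50 (2006).
14. T. Rivière, S. Serfaty, Limiting domain wall energy for a problem related to micromagnetics, Comm. Pure Appl. Math. 54 (2001).
15. S. N. Armstrong, C. K. Smart, An easy proof of Jensen's theorem on the uniqueness of infinity harmonic functions, Calc. Var. PDE 37 (2010).
16. M. G. Crandall, G. Gunnarsson, P. Wang, Uniqueness of $\infty$-harmonic functions and the eikonal equation, Comm. PDE 32 (2007).
17. L. Simon, Schauder estimates by scaling, Calc. Var. PDE 5 (1997).
18. R. Finn, R. Osserman, On the Gauss curvature of non-parametric minimal surfaces, J. Analyse Math. 12 (1964).
19. G. Aronsson, Construction of singular solutions to the $p$-harmonic equation and its limit equation for $p=\infty$, Manuscripta Math. 56 (1986).
20. G. Aronsson, On the partial differential equation $u_x^2u_{xx}+2u_xu_yu_{xy}+u_y^2u_{yy}=0$, Ark. Mat. 7 (1968).
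21. T. Iwaniec, J. Manfredi, Regularity of $p$-harmonic functions on the plane, Rev. Mat. Iberoam. 5 (1989).
22. K. Astala, T. Iwaniec, G. Martin, Elliptic Partial Differential Equations and Quasiconformal Mappings in the Plane, Princeton University Press, 2009.
23. T. De Ryck, S. Lanthaler, S. Mishra, On the approximation of functions by tanh neural networks, Neural Networks 143 (2021).
24. J. Nash, $C^1$ isometric imbeddings, Ann. of Math. 60 (1954).
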